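# Network-GIANT with similar neighbors: Exact condition-number exponents for harmonic Hessian consensus on quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-GIANT replaces the average Hessian of a distributed problem with the harmonic mean of the local Hessians, which is accurate when all agents are alike. We determine what remains when only neighbors are alike. We consider strongly convex quadratic costs with condition number κ, symmetric mixing matrices with mixing rate at most σ, and Hessians that differ by a factor at most $e^\delta$ across each link. Let ω be the harmonic measure of $[-\sigma,\sigma]$, seen from the point 1, in the ellipse with foci ±1 and semi-major axis $\cosh(\delta/2)$. Fix δ > 0 and σ ∈ (0,1), and take the worst case over networks and dimensions. We prove that the ratio of the arithmetic to the harmonic mean is $\kappa^{\omega+o(1)}$, and that the threshold below which all step-sizes of Network-GIANT converge is $\kappa^{-\omega+o(1)}$. The best method that combines vectors through functions of the local Hessians needs $\kappa^{\omega/2+o(1)}$ rounds, even with a parameter server. For small δ, the exponent ω is of order $\exp(-\pi\arccos(\sigma)/\delta)$. It is tiny, but never zero.

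## I. Introduction

When a learning task is spread over many devices, communication often costs more than computation. Newton-type methods reduce the number of exchanges, but cannot afford to transmit Hessians. GIANT [2] and its peer-to-peer version Network-GIANT [1] let each agent apply its own inverse Hessian and then average the results. The effective preconditioner is the harmonic mean of the local Hessians, which works well when all agents hold similar data.

In a large network it is more natural to assume only that each agent resembles its neighbors. Concentration of measure suggests that, on a well-connected graph, this should keep the harmonic and arithmetic means within a constant factor. For commuting Hessians it does. We show that in general it does not, and we find the exact power of the condition number that is lost.

**Related Work:** Maritan, Sharma, Schenato and Dey [1] prove that Network-GIANT converges for all step-sizes below an unspecified threshold. For a variant that mixes before stepping, Das, Schenato and Dey [3] give a sufficient step-size of order $(1-\sigma)^2\kappa^{-7/2}$ on general smooth strongly convex costs. They obtain a faster local rate by assuming that the two means are close. Momentum is added in [4].

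If all Hessians are within β of their average and the costs are μ-strongly convex, the round complexity is governed by $\sqrt{\beta/\mu}$ [5], [6]. Under our assumption β/μ can be of order κ, so these results give only $\sqrt\kappa$. Conversely, their lower-bound instances are not designed to have multiplicatively similar neighbors.

Our tools come from analysis. The ratio of the two means is the matrix $A_2$ characteristic of Treil and Volberg [8]. Our local norms adapt the analytic family of free-group representations of Pytlik and Szwarc [9]. Two known phenomena suggested the construction: hyperbolic groups fail Lafforgue's strong property (T) [10], and a nearly Hermitian matrix can have a spectrum far from that of its Hermitian part [11]. The proofs do not rely on the results of [8]–[11].

**Main Contributions:** For quadratic costs with similar neighboring Hessians, and fixed δ and σ, we prove the following.

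1. On every network, the ratio of the means is at most $\kappa^{\omega+o(1)}$. Network-GIANT reaches the asymptotic convergence factor $1-\kappa^{-\omega-o(1)}$. Since ω < 1, neighbor similarity always helps.
2. On suitable bounded-degree networks these exponents are attained. The step-size threshold of [1] is then $\kappa^{-\omega+o(1)}$.
3. The worst-case round complexity of span methods (Section II) is $\kappa^{\omega/2+o(1)}$. The upper bound is achieved by conjugate gradient with the harmonic preconditioner and exact averages. Within this class, momentum, line search and extra consensus can therefore gain at most a square root.
4. The lower bounds hold with a smaller positive exponent on every D-regular graph, D ≥ 3, whose girth is at least a suitable multiple of log κ.

In the hard instances, the number of agents and the dimension grow with κ.

**Organization:** Section II states the problem, and Section III derives the error dynamics of Network-GIANT. Section IV proves the upper bounds and Section V the lower bounds. Section VI concludes.

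## II. Problem Formulation

Agents $i=1,\dots,n$ seek the minimizer $x^\star$ of $f=\frac1n\sum_i f_i$, where
$$f_i(x)=\tfrac12x^TH_ix-b_i^Tx,\qquad x\in\mathbb R^d,\qquad I\preceq H_i\preceq\kappa I. \tag{1}$$
This is the quadratic case of [1], with the strong convexity constant scaled to one. The agents communicate over a connected undirected graph. The mixing matrix $P=(p_{ij})$ is symmetric and doubly stochastic, and its off-diagonal entries are positive only on edges. An *instance* consists of the costs and $P$.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, spr is the spectral radius, and $^T$ is transposition without conjugation. We set $J=\mathbb 1\mathbb 1^T/n$, $\mathbf P=P\otimes I_d$, $\mathbf J=J\otimes I_d$ and $\mathbf H=\operatorname{diag}(H_1,\dots,H_n)$. Constants $C$ may change from line to line. They never depend on κ, n or d.

**GIANT.** The true Hessian and the preconditioner of GIANT are
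$$\bar H=\frac1n\sum_iH_i,\qquad \hat H=\Big(\frac1n\sum_iH_i^{-1}\Big)^{-1}.$$
Always $\hat H\preceq\bar H$. We measure their mismatch by
$$\Gamma=\lambda_{\max}(\hat H^{-1}\bar H).$$
Without further assumptions, Γ can be as large as the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.

**Span methods.** Let $\mathcal V_0=\operatorname{span}\{b_1,\dots,b_n\}$ and
$$\mathcal V_{k+1}=\operatorname{span}\{\phi(H_i)v:\ v\in\mathcal V_k,\ 1\le i\le n,\ \phi\text{ a real polynomial}\}.$$
A *span method* is one whose iterates after $k$ rounds lie in $\mathcal V_k$. Every function of $H_i$ is a polynomial in $H_i$. A round therefore allows any number of local gradient, Newton or proximal steps, followed by all-to-all communication.

This is a variant of the model of Arjevani and Shamir [5]. It excludes coordinate-dependent operations and the transmission of matrices. Started at the origin, GIANT, Network-GIANT, HBNET-GIANT [4] and Network-DANE [7] all use a bounded number of rounds per iteration. This holds for any step-sizes and any number of consensus steps.

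Let $\bar k$ be the least $k$ for which some $x\in\mathcal V_k$ satisfies
$$f(x)-f(x^\star)\le\tfrac12\big(f(0)-f(x^\star)\big).$$

## III. Network-GIANT

Let $\nabla^k$ be the stack of the local gradients $\nabla f_i(x_i^k)$. With $w^0=\nabla^{-1}=0$ and step-size ε, the algorithm of [1] is
$$w^{k+1}=\mathbf P(w^k+\nabla^k-\nabla^{k-1}),\qquad x^{k+1}=\mathbf P(x^k-\epsilon\mathbf H^{-1}w^{k+1}).$$
Define
$$T=\mathbf H^{1/2}\mathbf P\mathbf H^{-1/2},\qquad \Pi=\mathbf H^{1/2}\mathbf J\mathbf H^{-1/2}.$$
In the variables $y^k=\mathbf H^{1/2}(x^k-\mathbb 1\otimes x^\star)$ and $v^k=\mathbf H^{-1/2}w^{k+1}$, the recursion becomes
$$y^{k+1}=T(y^k-\epsilon v^k),\qquad v^{k+1}=T^T(v^k+y^{k+1}-y^k). \tag{2}$$
The quantity $\Pi^T(v-y)$ is conserved and is initially zero. Let $\rho(\epsilon)$ be the spectral radius of (2) on the subspace where it vanishes.

By varying $x^0$ and the $b_i$, one obtains every state in this subspace whose $w$-component is in the range of $\mathbf P$. Hence $\rho(\epsilon)$ is the worst asymptotic convergence factor over initial points and linear terms. The best threshold in the convergence theorem of [1] is
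$$\bar\epsilon=\sup\{\epsilon_0:\ \rho(\epsilon)<1\text{ for all }0<\epsilon\le\epsilon_0\}.$$

Suppose $\|P-J\|\le\sigma<1$, and put
$$F(z)=(z-1)T(zI-T)^{-1},\qquad \Phi(z)=F(z)F(z)^T.$$
Diagonalizing $P$ shows that $F$ extends holomorphically to the complement of $[-\sigma,\sigma]$, including ∞, with $F(1)=\Pi$. It also shows that $\|F(z)\|^2\le C\kappa$ on any fixed set at positive distance from this segment.

Let $V=\mathbf H^{1/2}(\mathbb 1\otimes I)/\sqrt n$. Then $V^TV=\bar H$ and $\Phi(1)=\Pi\Pi^T=V\hat H^{-1}V^T$. So the nonzero eigenvalues of $\Phi(1)$ lie in $[1,\Gamma]$, and the largest is Γ.

For $z\notin[-\sigma,\sigma]\cup\{1\}$, the eigenvector equations of (2) read $(z-1)y=-\epsilon F(z)v$ and $v=F(z)^Ty$. Such eigenvectors lie in the invariant subspace automatically. Thus $z$ is an eigenvalue exactly when
$$\det\big((z-1)I+\epsilon\Phi(z)\big)=0. \tag{3}$$

The point $z=1$ is not an eigenvalue on the subspace. Indeed, a fixed point has $v=\Pi^Tv$ and $\Pi v=0$, so $v=0$. Then $y=\Pi y$ and $\Pi^Ty=0$, so $y=0$.

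## IV. Convergence Analysis

From now on, δ > 0 and σ ∈ (0,1) are fixed.

**Assumption 1 (Mixing and neighbor similarity).** $\|P-J\|\le\sigma$, and $H_i\preceq e^\delta H_j$ whenever $i$ and $j$ are neighbors.

Let $E=E_\delta$ be the open ellipse with foci ±1 and semi-axes $\cosh(\delta/2)$ and $\sinh(\delta/2)$. Let $u$ be the continuous function on ℂ that equals 1 on $[-\sigma,\sigma]$, equals 0 outside $E$, and is harmonic elsewhere. Our exponent is the harmonic measure
$$\omega=\omega(\delta,\sigma)=u(1)\in(0,1).$$

We use the following classical result, whose second part is due to Vesentini.

**Theorem 1 (Subharmonicity [12]).** *If $M(z)$ is a holomorphic matrix function, then $\log\|M(z)\|$ and $\log\operatorname{spr}M(z)$ are subharmonic.*

**Theorem 2 (Upper bounds).** *For every η > 0 there is $C=C(\delta,\sigma,\eta)$ such that every instance (1) satisfying Assumption 1 has*
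$$\Gamma\le C\kappa^{\omega+\eta},\qquad \bar k\le C\kappa^{(\omega+\eta)/2},$$
*and $\rho(\epsilon)\le1-\epsilon/2$ for all $0<\epsilon\le\kappa^{-\omega-\eta}/C$.*

*Proof.* We may assume $\omega+\eta<1$.

*Step 1: the numerical range of $T$ lies in $\bar E$.* Let $G_{ij}=H_i^{1/2}H_j^{-1/2}$. For a complex stack $y$,
$$y^*Ty=\tfrac12\sum_{i,j}p_{ij}\big(y_i^*G_{ij}y_j+y_j^*G_{ij}^{-1}y_i\big).$$
A singular value decomposition of $G_{ij}$ turns each bracket into a sum of terms $e^t\bar ab+e^{-t}\bar ba$ with $|t|\le\delta/2$. Here $a$ and $b$ are coordinates of $y_i$ and $y_j$ in orthonormal bases. With $\theta=\arg(\bar ab)$, such a term equals
$$2|ab|(\cosh t\cos\theta+\mathrm i\sinh t\sin\theta)\in(|a|^2+|b|^2)\bar E.$$
By convexity, $y^*Ty\in\|y\|^2\bar E$. Consequently $\|T\|\le2\cosh(\delta/2)$, and $\|(zI-T)^{-1}\|\le1/\operatorname{dist}(z,\bar E)$ outside $\bar E$. For each λ > 1, it follows that $\|F\|\le C$ outside $\lambda E$.

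*Step 2: $u(z)\le\omega$ for $|z|\ge1$.* Since $u$ is even, we can write $u(z)=U(z^2)$. On the ellipse $E'=\{|\zeta|+|\zeta-1|<\cosh\delta\}$, the function $U$ is superharmonic. It is harmonic there off $[0,\sigma^2]$, and it vanishes outside $E'$.

Take $\zeta_0\neq1$ on the unit circle. Let $\zeta\mapsto\zeta'$ be the reflection that swaps $\zeta_0$ and 1, whose axis passes through 0. Let $\mathbb H$ be the open half-plane bounded by this axis that contains $\zeta_0$. Then $\mathbb H$ misses $[0,\sigma^2]$.

For $\zeta\in\mathbb H\cap E'$ we have $|\zeta'|=|\zeta|$ and $|\zeta'-1|\le|\zeta-1|$, so $\zeta'\in E'$. Thus $U(\zeta)-U(\zeta')$ is subharmonic on $\mathbb H\cap E'$ and nonpositive on its boundary. This gives $U(\zeta_0)\le U(1)$. The maximum principle covers $|z|>1$.

*Step 3: interpolation.* By Step 2 and uniform continuity, we can choose λ > 1, τ > 0 and $r\in(\sigma,1)$ such that
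$$u(z/\lambda)\le(1-\tau)(\omega+\eta)\quad\text{for }|z|\ge r.$$
Consider the open set $\{z\in\lambda E:u(z/\lambda)<1-\tau\}$. On the part of its boundary where $u(z/\lambda)=0$ we have $\|F\|^2\le C$. On the rest we have $\|F\|^2\le C\kappa$. Theorem 1 gives $\|F(z)\|^2\le C\kappa^{u(z/\lambda)/(1-\tau)}$ on this set. Together with Step 1,
$$\|\Phi(z)\|\le C\kappa^{\omega+\eta}\quad\text{for }|z|\ge r. \tag{4}$$
At $z=1$ this bounds Γ.

The $j$-th conjugate gradient iterate for $f$, with preconditioner $\hat H$, lies in $\mathcal V_{2j}$. It halves the optimality gap for some $j\le C\sqrt\Gamma$. This bounds $\bar k$.

*Step 4: the rate.* Write $\Phi(z)=\Phi(1)+(z-1)\Psi(z)$. By (4) on the circle $|z|=r$ and the maximum principle, $\|\Psi(z)\|\le C\kappa^{\omega+\eta}$ for $|z|\ge r$. For ε in the stated range we may assume $\epsilon\Gamma\le1$, $1-\epsilon/2\ge r$ and $3\epsilon\|\Psi\|<1$.

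Let $|z|\ge1-\epsilon/2$ with $z\ne1$. For each $\gamma\in[1,\Gamma]$,
$$\Big|1+\frac{\epsilon\gamma}{z-1}\Big|^{-1}\le1+\frac{\epsilon\gamma}{|z-(1-\epsilon\gamma)|}\le3.$$
So the normal matrix $I+\epsilon\Phi(1)/(z-1)$ has an inverse of norm at most 3. It remains invertible after adding $\epsilon\Psi(z)$. Hence (3) has no such root. ∎

**Remark 1 (Size of the exponent).** For fixed σ and δ → 0,
$$\omega=\Theta\big(e^{-\pi\arccos(\sigma)/\delta}\big).$$
Indeed, $u(\cos\varphi)$ is harmonic in the rectangle $|\Re\varphi|<\arccos\sigma$, $|\Im\varphi|<\delta/2$, and vanishes on the horizontal sides. On the vertical sides it is at most 1. On their middle halves it is at least a positive constant, by comparison with the harmonic measure of a slit of length δ in the strip. Separation of variables gives the estimate.

**Remark 2 (Commuting Hessians).** If the $H_i$ commute and $\sigma\cosh(\delta/2)<1$, then $\Gamma\le C(\delta,\sigma)$ regardless of κ. This is the usual concentration argument [13].

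It suffices to treat scalars $h_i$. Let $M(t)=\frac1n\sum_ih_i^t$ for $|t|\le1$. Bounding the quadratic form of $P$ at $(h_i^{t/2})_i$ from both sides gives
$$M(t)/\cosh(t\delta/2)\le\sigma M(t)+(1-\sigma)M(t/2)^2.$$
Hence $M(t)\le e^{Ct^2}M(t/2)^2$, and iteration yields $M(1)M(-1)\le e^{4C}$. For small δ, the lower bound on Γ below is therefore a purely noncommutative effect.

## V. Worst-Case Analysis

**Theorem 3 (Lower bounds).** *Let η > 0.*

*(a) There is a degree $D$ such that, for all large κ, some instance (1) on a $D$-regular graph satisfies Assumption 1 and*
$$\Gamma\ge\kappa^{\omega-\eta},\qquad \bar\epsilon\le\kappa^{-\omega+\eta},\qquad \bar k\ge\kappa^{(\omega-\eta)/2},$$
*as well as $\rho(\epsilon)\ge1-\epsilon$ for all ε > 0.*

*(b) For each $D\ge3$ there is $C$ with the following property. Let $\kappa\ge C$. Take any connected $D$-regular graph of girth at least $C\log\kappa$, and any mixing matrix on it with $\|P-J\|\le\sigma$. Then there are costs for which the conclusions of (a) hold with $\omega(\delta,\frac1{2D})$ in place of ω.*

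Theorems 2 and 3(a) together give the exponents stated in the abstract.

The proof builds vectors $q_i$ that look almost identical to neighboring agents, each measuring in its own norm, yet are far from every common vector. Each agent alone can then cancel a term along $q_i$ almost for free, while the network cannot. We first reduce the bound on $\bar\epsilon$ to the bound on Γ, using the conformal mapping idea from the gain margin problem [14].

**Lemma 1 (Step-size obstruction).** *There is $C=C(\sigma)$ such that every instance with $\|P-J\|\le\sigma$ and $\Gamma\ge C$ has $\bar\epsilon\le C\log^2(e\kappa)/\Gamma$.*

*Proof.* Let $0<\epsilon<\bar\epsilon$ and $G(z)=\epsilon\Phi(z)/(z-1)$, so that $G(\infty)=0$. For $|z|>1$, the matrix $G(z)$ has no eigenvalue $-t$ with $t\ge1$. Otherwise (3) would hold for the step-size $\epsilon/t$.

Let $\mathcal K$ be the inverse of $w\mapsto4w/(1-w)^2$. It maps $\mathbb C\setminus(-\infty,-1]$ onto the unit disc. The matrix function $\mathcal K(G(1/\zeta))$ is holomorphic in the disc, vanishes at 0, and has spectral radius below 1. Theorem 1, applied to its quotient by ζ, bounds this spectral radius by $|\zeta|$. Therefore
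$$\operatorname{spr}G(z)\le4|z|/(|z|-1)^2.$$

Put $s=1/\log(e\kappa)$. On $|z|=1+s$ we obtain $\operatorname{spr}\Phi\le24/(\epsilon s^2)$. On $|z|=(1+\sigma)/2$ we have $\operatorname{spr}\Phi\le C\kappa$. Seen from $z=1$, the inner circle of this annulus has harmonic measure $\tau\le Cs$. By Theorem 1,
$$\Gamma=\operatorname{spr}\Phi(1)\le(C\kappa)^\tau\Big(\frac{24}{\epsilon s^2}\Big)^{1-\tau}\le C\max\Big\{1,\frac1{\epsilon s^2}\Big\}.\qquad∎$$

For the construction, fix $\delta_0\in(0,\delta)$ and $s\in(0,1)$. Write $E_0=E_{\delta_0}$ and $\omega_0=\omega(\delta_0,s)$. Asymptotic notation refers to a parameter Λ → ∞. It is uniform over graphs and agents, with constants depending on $\delta_0$, $s$ and the degree.

**Lemma 2 (An interpolation norm).** *There are $m=O(\log\Lambda)$ points $z_k\in[-s,s]$ and an inner-product norm $\|\cdot\|_*$ on $\mathbb R^m$ with the following properties. With $Z=\operatorname{diag}(z_k)$, there are real diagonal matrices $G,G'$ such that $GG'=I-Z^2$, $\|G^{-1}\|=O(1)$, and:*

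1. *$\|c\|_*\le\sqrt m\,\Lambda\|c\|$ for all $c$.*
2. *$\|Zc+Gc'\|_*^2+\|G'c-Zc'\|_*^2\le e^{\delta_0}(\|c\|_*^2+\|c'\|_*^2)$ for all $c,c'$.*
3. *The vector $a=(I-Z)^{-1}\mathbb 1$ satisfies $\alpha:=\|a\|_*\ge\Lambda^{\omega_0}/C$ and $\|(I-Z)a\|_*+\|G'a\|_*=O(1)$.*

*Proof.* Let ψ map $E_0$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. It is real on the real axis and extends analytically across $\partial E_0$. For real $w\in E_0$, set
$$B_w(z)=\frac{\psi(z)-\psi(w)}{1-\psi(w)\psi(z)}.$$
For $z,w\in[-s,s]$ we have $|B_w(z)|=|B_z(w)|\le q$, for a constant $q<1$.

We use a variant of Fekete points. Choose $m$ and $z_1,\dots,z_m\in[-s,s]$ to maximize
$$\Lambda^m\prod_{k<l}|B_{z_k}(z_l)|.$$
This quantity is at most $\Lambda^mq^{m(m-1)/2}$, and a single point gives Λ. So a maximizer exists, its points are distinct, and $m=O(\log\Lambda)$.

Let $B=\prod_kB_{z_k}$. Neither deleting nor adding a point increases the objective, so
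$$\prod_{l\ne k}|B_{z_l}(z_k)|\ge\Lambda^{-1},\qquad \max_{[-s,s]}|B|\le\Lambda^{-1}.$$
Since $|B|\le1$ in $E_0$, subharmonicity of $\log|B|$ gives $|B(1)|\le\Lambda^{-\omega_0}$.

Consider the holomorphic functions φ on $E_0$ that are real on the real axis and have finite Hardy norm $\|\phi\|=\|\phi\circ\psi^{-1}\|_{H^2}$. Define
$$\|c\|_*=\min\{\|\phi\|:\ \phi(z_k)=c_k\text{ for all }k\}.$$
The $k$-th unit vector is interpolated by a multiple of $\prod_{l\neq k}B_{z_l}$ of norm at most Λ. This proves 1.

The function $(z^2-1)/(B_1B_{-1})$ is holomorphic and zero-free near $\bar E_0$, and positive on the real axis. Let $g$ be its square root and $h=(1-z^2)/g$. Set $G=g(Z)$ and $G'=h(Z)$.

On $\partial E_0$ we have $|g|^2=|h|^2=|1-z^2|$ and $|z|^2+|1-z^2|=\cosh\delta_0$. There the matrix
$$\begin{pmatrix}z&g\\h&-z\end{pmatrix}$$
has determinant −1 and squared Frobenius norm $2\cosh\delta_0$. Its spectral norm is therefore $e^{\delta_0/2}$. Applying it to the minimal interpolants of $c$ and $c'$ proves 2.

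Let φ be the minimal interpolant of $a$. Then $1-(1-z)\phi$ vanishes at every $z_k$, so it equals $B\phi_1$ with $\|\phi_1\|\le C(1+\alpha)$. Evaluation at $z=1$ gives $1\le C\Lambda^{-\omega_0}(1+\alpha)$. Finally, $(I-Z)a$ and $G'a$ are interpolated by the fixed functions 1 and $(1+z)/g$. This proves 3. ∎

Set $R=\lceil3\log\Lambda/\delta_0\rceil+1$ and $\zeta=\Lambda^{-1}D^{-R-1}$. Call a $D$-regular graph *admissible* if its girth exceeds $4R+4$ and there are vectors $\xi_v^k\in\mathbb R^N$, for some $N$, each vertex $v$ and each $k\le m$, such that
$$\sum_v\xi_v^k=0,\qquad \big|\langle\xi_v^k,\xi_w^k\rangle-z_k^{\operatorname{dist}(v,w)}\big|\le\zeta\quad\text{if }\operatorname{dist}(v,w)\le2R+2. \tag{5}$$

**Lemma 3 (Networks).** *(a) If $s<\sigma$, there is $D=D(s,\sigma)$ such that, for all large Λ, some admissible graph has $\|P-J\|\le\sigma$, where $P$ is its adjacency matrix divided by $D$.*

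*(b) If $D\geq 3$ and $s=1/(2D)$, every connected $D$-regular graph of girth at least $C\log\Lambda$ is admissible.*

*Proof.* (b) The off-diagonal absolute row sums of $(z_k^{\operatorname{dist}(v,w)})_{v,w}$ are at most $\sum_{r\ge1}2^{-r}=1$. So this matrix is a Gram matrix. Centering its vectors changes each inner product by at most $6/n$. Since $n\ge2^{\text{girth}/2-1}$, this is at most ζ when $C$ is large.

(a) We use a random abelian lift; see [16] for related constructions. For every prime $D-1\equiv1\pmod4$, there are $D$-regular graphs of arbitrarily large girth whose normalized adjacency matrix $P_0$ satisfies $\|P_0-J\|\le2/\sqrt D$ [15]. Fix such a $D$ with $s+16D^{-1/6}\le\sigma$. Take one of these graphs, with girth above $4R+4$ and with $n_0$ vertices, $n_0$ large. Let $N=\lfloor n_0/m\rfloor$.

For each edge $e$, each $k\le m$ and each $j\le N$, draw an independent sign $\chi_e^{k,j}$ with mean $z_k$. The lift has vertices $(v,\theta)$ with $\theta\in\{\pm1\}^{mN}$. For each base edge $vw$, it joins $(v,\theta)$ to $(w,\theta\chi_{vw})$, where the product is coordinatewise. The lift is $D$-regular, and its girth is at least that of the base.

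Put $\xi^k_{(v,\theta)}=(\theta^{k,j})_{j\le N}/\sqrt N$. These vectors sum to zero. A geodesic of length $r\le2R+2$ projects to a path with distinct edges. The inner product of its end vectors is thus an average of $N$ independent signs with mean $z_k^r$. There are at most $n_0D^{2R+3}$ base paths to consider. By Hoeffding's inequality, (5) holds with probability tending to one as $n_0\to\infty$.

The characters of $\{\pm1\}^{mN}$ split $P$ into $P_0$ and fewer than $2^{n_0}$ signed copies of $P_0$. Each signed copy has signs that are independent across edges, with a common mean $z$ satisfying $|z|\le s$. It therefore equals $zP_0+X$, where $X$ is centered and $|X|\le2P_0$ entrywise.

For fixed sign vectors $x,y$, the form $x^TXy$ is a sum of $n_0D/2$ independent centered terms, each ranging over an interval of length at most $4/D$. By Hoeffding's inequality, it exceeds $4n_0/\sqrt D$ with probability at most $e^{-4n_0}$. Take a union bound over the at most $8^{n_0}$ choices of character and sign vectors. With probability tending to one, every $X$ satisfies
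$$|x^TXy|\le4n_0D^{-1/2}\|x\|_\infty\|y\|_\infty\quad\text{for all real }x,y.$$

Split a unit vector as $x=x'+x''$, where $x'$ keeps the entries of size at most $D^{1/6}/\sqrt{n_0}$. Then $|x'^TXx'|\le4D^{-1/6}$. The vector $x''$ has at most $n_0D^{-1/3}$ nonzero entries, so
$$\|Xx''\|\le2\big\|P_0|x''|\big\|\le2(D^{-1/6}+2D^{-1/2}).$$
Since $x^TXx=x'^TXx'+(x+x')^TXx''$, we get $\|X\|\le16D^{-1/6}$. Hence $\|P-J\|\le\sigma$. ∎

**Lemma 4 (Local norms).** *On an admissible graph there are quadratic forms $Q_i$ on $\mathbb R^{mN}$ and vectors $q_i$ such that, for all $y$ and all neighbors $i,j$:*

1. *$\|y\|^2\le Q_i(y)\le Cm\Lambda^2\|y\|^2$ and $Q_i(y)\le e^{\delta_0}Q_j(y)$.*
2. *$\|q_i\|^2=O(m)$, $Q_j(q_i-q_j)=O(m)$ and $Q_i(q_i)=(1+o(1))\alpha^2$.*
3. *$\frac1n\sum_iQ_i(y-q_i)\ge(1-o(1))\alpha^2$.*

*Proof.* For $y=(y^1,\dots,y^m)\in(\mathbb R^N)^m$, a vertex $v$ and a directed edge $(v,w)$, define vectors in $\mathbb R^m$ by
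$$Y_v=(\langle y^k,\xi_v^k\rangle)_k,\qquad \nu_{vw}=G^{-1}(Y_w-ZY_v).$$
Let $\mathcal E_i$ consist of the directed edges $(v,w)$ with $\operatorname{dist}(i,w)=\operatorname{dist}(i,v)+1\le R$. They form a tree directed away from $i$. Set
$$Q_i(y)=\|y\|^2+\|Y_i\|_*^2+\sum_{(v,w)\in\mathcal E_i}e^{-\delta_0\operatorname{dist}(i,v)}\|\nu_{vw}\|_*^2.$$

*Claim 1.* Fix $k$, and consider $\xi_i^k$ together with the vectors $\xi_w^k-z_k\xi_v^k$ for $(v,w)\in\mathcal E_i$. There are at most $D^{R+1}$ of them.

If (5) held with zero error, $\xi_w^k-z_k\xi_v^k$ would be orthogonal to $\xi_o^k$ for every tree vertex $o$ on the $v$-side of the edge. The family would then be orthogonal, with norms at most one. So its actual Gram matrix has norm at most $1+4\zeta D^{R+1}\le2$. By Lemma 2(1),
$$\|Y_i\|_*^2+\sum_{(v,w)\in\mathcal E_i}\|\nu_{vw}\|_*^2\le Cm\Lambda^2\|y\|^2. \tag{6}$$
This gives the upper bound on $Q_i$.

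For neighbors $i,j$, the definitions give
$$Y_i=ZY_j+G\nu_{ji},\qquad \nu_{ij}=G'Y_j-Z\nu_{ji}.$$
Lemma 2(2) yields
$$\|Y_i\|_*^2+\|\nu_{ij}\|_*^2\le e^{\delta_0}\big(\|Y_j\|_*^2+\|\nu_{ji}\|_*^2\big).$$
Every other edge $(v,w)$ of $\mathcal E_i$ is of one of two types. Either it belongs to $\mathcal E_j$, with its weight changed by a factor $e^{\pm\delta_0}$, or $\operatorname{dist}(i,v)=R-1$. By (6), the edges of the second type contribute at most
$$\Lambda^{-3}Cm\Lambda^2\|y\|^2\le(e^{\delta_0}-1)\|y\|^2.$$
Summing these bounds gives $Q_i\le e^{\delta_0}Q_j$.

*Claim 2.* Let $q_i=(a_k\xi_i^k)_k$, so that $\|q_i\|^2=O(m)$. Suppose first that (5) has zero error. For $y=q_i$ we then have $Y_w=Z^{\operatorname{dist}(i,w)}a$ near $i$. Thus $Y_i=a$, and $\nu_{vw}=0$ on $\mathcal E_i$. For a neighbor $j$ we have $Y_j=Za$ and $\nu_{ji}=G'a$, and all other $\nu_{vw}$ on $\mathcal E_j$ vanish. Therefore
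$$Q_i(q_i)=\|q_i\|^2+\alpha^2,$$
$$Q_j(q_i-q_j)=\|q_i-q_j\|^2+\|(I-Z)a\|_*^2+\|G'a\|_*^2.$$
The errors in (5) change each of the at most $D^{R+1}$ vectors involved by $O(m\Lambda\zeta)$ in $\|\cdot\|_*$. Their total squared size is $O(m^2D^{-R-1})=o(1)$. Lemma 2(3) now proves the claim.

*Claim 3.* Keep only the term $\|Y_i\|_*^2$ of $Q_i(y-q_i)$. By (5), the average of $Y_i(y)$ over $i$ is zero. Each $Y_i(q_i)$ is within $o(1)$ of $a$ in $\|\cdot\|_*$. Convexity finishes the proof. ∎

We now link many copies of these forms into a chain, as in Nesterov's lower bound [17]. Put $\beta=(\log\Lambda)^{-3}$ and $\ell=\lceil\beta\alpha\rceil$. The variable $x$ has $\ell$ blocks
$$(t_l,y_l,y_l')\in\mathbb R\times\mathbb R^{mN}\times\mathbb R^{mN},$$
and we set $t_{\ell+1}=0$. Define
$$\Theta_i(x)=\|x\|^2+\sum_{l=1}^\ell Q_i\big(y_l-\beta(t_l-t_{l+1})q_i\big). \tag{7}$$
A matrix has *bandwidth* $w$ if it couples only blocks whose indices differ by at most $w$. The matrix of $\Theta_i$ is banded, but functions of it need not be. The auxiliary variables $y'_l$ let us repair this.

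**Lemma 5 (Limiting local computation).** *There are symmetric matrices $H_i\succeq I$ such that $x^TH_ix=(1+o(1))\Theta_i(x)$ uniformly in $x$, and every polynomial in $H_i$ has bandwidth $O(\log^2\Lambda)$.*

*Proof.* Fix $i$. Let $A_0$ be the map $(t,y)\mapsto(y_l-\beta(t_l-t_{l+1})q_i)_l$. Let $S$ be block diagonal, with each block equal to the square root of the matrix of $Q_i$. Then
$$\Theta_i(x)=\|x\|^2+\|SA_0(t,y)\|^2.$$
We make the rows of $A_0$ orthogonal by a weighted Newton–Schulz iteration.

Let $p=\lceil2\log_2\Lambda\rceil$, so that $I\preceq S\prec2^pI$. For $0\le j<p$, let $W_j$ be the spectral projector of $S$ for $[2^j,2^{j+1})$. For symmetric $X$, put
$$\mathcal U(X)=\sum_{j<k}W_jXW_k+\tfrac12\sum_jW_jXW_j.$$
This map does not increase bandwidth. It satisfies $\mathcal U(X)+\mathcal U(X)^T=X$, and both $\mathcal U(X)$ and $S\,\mathcal U(X)S^{-1}$ have norm at most $p^2\|X\|$.

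Iterate
$$\Delta_r=A_rA_r^T-I,\qquad U_r=\mathcal U(\Delta_r),\qquad A_{r+1}=(I-U_r)A_r.$$
Then
$$\Delta_{r+1}=U_rU_r^T-U_r\Delta_r-\Delta_rU_r^T+U_r\Delta_rU_r^T.$$
So $e_r=4p^4\|\Delta_r\|$ obeys $e_{r+1}\le e_r^2$ as long as $e_r\le1$. Initially $\|\Delta_0\|\le4\beta^2\|q_i\|^2$, so $e_0=O(1/\log\Lambda)$.

Stop at $r=\lceil\log_2(3p)\rceil$. Then $\|\Delta_r\|<2^{-3p}$. Each step at most triples the bandwidth, so $A_r$ has bandwidth $w=3^r=O(p^2)$. Moreover $SA_r=(I+o(1))SA_0$, because
$$\sum_j\|SU_jS^{-1}\|\le\sum_je_j=o(1).$$

Let $MM^T=2^{-3p}I-\Delta_r$ be the Cholesky factorization. The factor $M$ has bandwidth at most $2w$, and $\|SM\|^2\le2^{1-p}=o(1)$. Define
$$\hat Ax=A_r(t,y)+My',\qquad H_i=I+\hat A^TS^2\hat A.$$
The preceding estimates give $x^TH_ix=(1+o(1))\Theta_i(x)$. Since $\hat A\hat A^T=(1+2^{-3p})I$, for every $j\ge1$ we have
$$(H_i-I)^j=(1+2^{-3p})^{j-1}\hat A^TS^{2j}\hat A.$$
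This matrix has bandwidth at most $4w$. ∎

*Proof of Theorem 3.* Take $\Lambda=\sqrt\kappa/\log\kappa$, an admissible graph from Lemma 3, and the matrices of Lemma 5. Let
$$f_i(x)=\tfrac12x^TH_ix-t_1.$$

*The assumptions.* By Lemma 4(1), $I\preceq H_i\preceq Cm\Lambda^2I\preceq\kappa I$. For neighbors $i,j$, replace $Q_i$ by $Q_j$ in (7), and then $q_i$ by $q_j$. The triangle inequality and Lemma 4 give
$$\sqrt{\Theta_i(x)}\le e^{\delta_0/2}\Big(\sqrt{\Theta_j(x)}+C\beta\sqrt m\,\|t\|\Big)\le e^{\delta_0/2}(1+o(1))\sqrt{\Theta_j(x)}.$$
Since $\delta_0<\delta$, we have $H_i\preceq e^\delta H_j$ for large κ.

*The average Hessian.* Note that $\ell=(1+o(1))\beta\alpha\ge\kappa^{\omega_0/2-o(1)}$. Lemma 4(2) and 4(3) give
$$x^T\bar Hx\ge\tfrac12\ell^2\sum_l(t_l-t_{l+1})^2\quad\text{for all }x, \tag{8}$$
$$x^T\bar Hx\le2\|t\|^2+2\ell^2\sum_l(t_l-t_{l+1})^2\quad\text{if }y=y'=0. \tag{9}$$

*The ratio of the means.* Define $c$ by $c^Tx=t_1-t_2$. Recall that $c^TH^{-1}c=\max_{x\neq0}(c^Tx)^2/x^THx$ for $H\succ0$. By (8), $c^T\bar H^{-1}c\le2/\ell^2$.

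For agent $i$, test the point with $t_1=1$, $y_1=\beta q_i$ and all other entries zero. Every $Q_i$-term in (7) vanishes there, so $c^TH_i^{-1}c\ge1/2$. Hence
$$\Gamma\ge\frac{c^T\hat H^{-1}c}{c^T\bar H^{-1}c}\ge\frac{\ell^2}4\ge\kappa^{\omega_0-o(1)}.$$

*The number of rounds.* Test $t_l=(\ell+1-l)/(4\ell^2)$ and $y=y'=0$ in (9). This gives $f(x^\star)\le-1/(8\ell)$, while $f(0)=0$.

If $x$ is supported on the first $r<\ell$ blocks, then (8) and the Cauchy–Schwarz inequality give
$$f(x)\ge\frac{\ell^2t_1^2}{4r}-t_1\ge-\frac r{\ell^2}.$$
Halving the gap therefore requires $r\ge\ell/16$. By Lemma 5, $\mathcal V_k$ is supported on the first $1+Ck\log^2\Lambda$ blocks. Thus $\bar k\ge\kappa^{\omega_0/2-o(1)}$.

*The step-size.* Append one decoupled coordinate on which every Hessian is 1 and every linear term is 0. This changes neither Γ nor $\bar k$. The consensus vector in that coordinate gives the eigenvalue $1-\epsilon$ of (2). Lemma 1 gives $\bar\epsilon\le\kappa^{-\omega_0+o(1)}$.

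*The exponent.* For (a), take λ < 1 close to 1 and $s=\lambda\sigma$. Choose $\delta_0<\delta$ with $\lambda E_\delta\subset E_{\delta_0}$. The maximum principle gives $\omega_0\ge u(1/\lambda)$, which tends to ω as λ → 1. So we can arrange $\omega_0\geq\omega-\eta/2$.

For (b), take $s=1/(2D)$. The same comparison shows that $\omega_0$ tends to $\omega(\delta,s)$ as $\delta_0\uparrow\delta$. ∎

**Remark 3.** Theorem 3 does not exclude stable step-sizes above $\bar\epsilon$. For those, and for step-size schedules and momentum, the applicable bound is the one on $\bar k$.

## VI. Conclusions

On quadratic costs with similar neighboring Hessians, a single harmonic measure determines three worst-case exponents: the quality of the harmonic mean, the step-size threshold of Network-GIANT, and the round complexity of span methods. It is positive for all δ > 0 and σ > 0. Hence no fixed level of neighbor similarity and mixing implies the closeness of the two means that is assumed in [3].

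The hard instances satisfy the assumptions of [1], so the lower bounds also apply to general smooth strongly convex costs. Three questions remain open: upper bounds beyond quadratics, the sharp dependence on the dimension, and lower bounds for methods outside the span model.
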